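# On the Exact Load of Decentralized Coded Caching with Random Linear Placement: Four Users and Beyond

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized coded caching with random linear placement, each of $K$ users independently stores a fraction $\gamma$ of every file in the form of random linear combinations. Ma and Tuninetti found the worst-case load for at most three users, and otherwise for small and large caches. We give a new delivery scheme and a new converse for single-file demands, over any fixed finite field and for large files. They complete the memory-load tradeoff for four users and any number of files. For two files and any $K\ge4$, they give the optimal load of linear delivery at every $\gamma$. This load equals $2(1-\gamma)-\sqrt{\gamma(1-\gamma)/(K-1)}$ when $(K-1)\gamma(1-\gamma)\ge1$, and it is optimal among all deliveries when $(K-1)\gamma(1-\gamma)\le1$. For $K\ge6$ and at least two files, they give the optimal load among all deliveries for $\gamma\ge\frac12\big(1+\sqrt{1-4/(K-1)}\big)$. On this interval the tradeoff has infinitely many corner points.

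## I. Introduction

In coded caching [2], a server uses the contents of the users' caches to serve several demands with one transmission. In the decentralized version [3], the caches are filled independently, before the number of active users is known. The optimal decentralized load under uncoded placement was found in [4]. Precoding each file with an MDS code can lower it [5], [6].

Ma and Tuninetti [1] studied the placement in which each user stores uniformly random linear combinations of each file, which they call 1-LinP. Their scheme finds linearly independent coded subfiles in the intersections of the caches and applies the delivery of [4] to them. A linear program selects the subfile sizes. Their converse builds on the three-user capacity of linear computation broadcast [7]. The bounds meet for $K\le3$, for $\gamma\le1/K$, and for $\gamma\ge(K-2)/(K-1)$. For four users, four files and $\gamma=1/2$, they give only the interval $[2/3,1]$. The generic capacity theorem of [8] does not close this gap. It concerns generic demands and side information over a growing field, whereas here the field is fixed and both respect the division into files.

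The closest work in method is that of Sun [9], on a server that computes a linear function of the users' observations over a growing field. Sun uses the splitting of a generic family of subspaces into two components, the sequence (2) below, and matching entropy inequalities, and obtains a capacity curve with infinitely many pieces. The splitting comes from the representation theory of quivers [10]. We use the same geometry. The additional difficulty in caching is that one broadcast must be aligned with $K$ families of subspaces at once.

### A. Contributions

For single-file demands and any fixed field, we prove the following.

- **Four users.** We complete the tradeoff for every number of files. With at least three files and $\gamma=1/2$, the optimal load is $7/8$, so neither bound of [1] is tight.
- **Two files.** We find the optimal load of linear delivery for all $K\ge4$ and all $\gamma$. At $\gamma=1/2$ and $K\ge5$ it is $1-1/(2\sqrt{K-1})$, against $1-1/(2(K-1))$ in [1]. It is optimal among all deliveries when $(K-1)\gamma(1-\gamma)\le1$, hence at every $\gamma$ for four or five users.
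- **More users and files.** We extend the large-cache range of known optimal load for every $K\ge4$, and the small-cache range when there are at least $K-1$ files. For $K\ge6$ and at least two files, the tradeoff has infinitely many corner points. Hence no finite linear program whose right-hand side is piecewise linear in $\gamma$, such as that of [1], can describe it.

The new coding idea is to add one sum over all users to the usual multicast messages. Each user decodes this sum with the help of the multicast messages that are addressed to other users.

### B. Paper Outline

Section II gives the model. Section III states the achievable loads, with an example. Section IV states the converse and the resulting exact loads. Sections V–VII contain the proofs, and Section VIII concludes.

### C. Notation Convention

- We write $[n]=\{1,\dots,n\}$ and $[x]^+=\max(x,0)$. Entropies are in base $q$.
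- Asymptotic notation refers to the file length $B\to\infty$, with all other parameters fixed. The abbreviation a.a.s. means with probability tending to one.
- $S^\perp$ is the annihilator of a subspace $S$.

## II. Problem Formulation

A server holds $N\ge2$ independent uniform files $F_1,\dots,F_N\in\mathbb F_q^B$ and serves $K\ge4$ users. Given the memory ratio $\gamma\in[0,1]$, put
$$m=K-1,\qquad \delta=1-\gamma,\qquad g=\lfloor\gamma B\rfloor,\qquad h=B-g .$$

*Placement phase.* User $k$ stores $Z_k=(Z_{k,n})_{n\in[N]}$, where $Z_{k,n}=\mathbf E_{k,n}^TF_n$. The matrices $\mathbf E_{k,n}\in\mathbb F_q^{B\times g}$ are independent, uniform, and known to everyone. We write $E_{k,n}$ for the column space. Thus user $k$ knows $v^TF_n$ for all $v\in E_{k,n}$.

*Delivery phase.* User $k$ demands $F_{d_k}$. The server broadcasts a function $X$ of the files, of length $RB$, from which every user decodes its file with the help of its cache. The delivery is *linear* if $X$ is an $\mathbb F_q$-linear function of the files.

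*Performance.* Let $\Delta(\gamma)$ be the limit superior, as $B\to\infty$, of the expected optimal worst-case load $R$. Let $\Delta^{\rm lin}(\gamma)\ge\Delta(\gamma)$ be the same quantity for linear delivery. Our schemes have zero error, and our converses allow any error probability that tends to zero with $B$.

The model of [1] also admits demands for linear combinations of files. We treat single-file demands only, as do the example and the converse in [1].

We use three elementary facts.

1. The optimal load is at most $N$, so events of vanishing probability may be ignored. In particular, we may treat the $E_{k,n}$ as independent uniform $g$-dimensional subspaces.
2. The sum of a fixed subspace and a uniform one a.a.s. has the largest possible dimension, up to $o(B)$. It is a.a.s. direct if the two dimensions add up to $B-\Omega(B)$.
3. For $\gamma'<\gamma$ we have $0\le\Delta(\gamma')-\Delta(\gamma)\le KN(\gamma-\gamma')$, since users can discard cached symbols and the server can send missing ones. The same holds for $\Delta^{\rm lin}$. A bound that is continuous in $\gamma$ therefore needs to be proved only on a dense set.

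We also use one result of [1]. With $r_0=\min(N,K)$,
$$\Delta(\gamma)=r_0-\gamma\, r_0(r_0+1)/2\qquad\text{for }0\le\gamma\le1/K. \tag{1}$$

## III. Achievability with 1-LinP Placement

### A. Preliminary Results

Define
$$c_0=0,\qquad c_{j+1}=\frac1{m(1-c_j)} . \tag{2}$$
Thus $c_1=1/m$ and $c_2=1/(m-1)$. For $m=3$ we stop at $c_2=1/2$. For $m\ge4$ the sequence increases to $c_\infty=\frac12\big(1-\sqrt{1-4/m}\big)$, the smaller root of $mc(1-c)=1$. For $\gamma\le1/2$ let
$$\beta(\gamma)=\begin{cases}\min\{(1-c_j)\gamma,\ c_{j+1}\delta\}, & c_j\le\gamma\le c_{j+1},\\[2pt] \sqrt{\gamma\delta/m}, & m\gamma\delta\ge1,\end{cases} \tag{3}$$
and extend by $\beta(\gamma)=\beta(1-\gamma)$. This function is continuous. At each $c_j$ with $j\ge1$ it takes the value $c_j(1-c_j)$ and has a corner.

A *system* $M=(M_0;M_1,\dots,M_m)$ is a vector space with $m$ subspaces. Its dual is $M^\perp=(M_0^*;M_1^\perp,\dots,M_m^\perp)$, and $M^y$ is the direct sum of $y$ copies of $M$. We call $M$ *generic* if, over $\overline{\mathbb F}_q$, the systems isomorphic to it form an open subset of the product of Grassmannians. The dual of a generic system is generic.

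Systems are representations of the quiver with $m$ arrows pointing to a central vertex. We use the following standard facts, valid over any field $\mathbb F$ [10]–[12].

**(F1)** For representations with dimension vectors $(a_i)$ and $(a_i')$,
$$\dim\mathrm{Hom}(M,M')-\dim\mathrm{Ext}(M,M')=\langle M,M'\rangle:=a_0a_0'+\sum_{k=1}^m a_k(a_k'-a_0').$$
If $\mathrm{Ext}(M,M')=0$, the same holds after replacing $M$ by a subrepresentation or $M'$ by a quotient. A system with $\mathrm{Ext}(M,M)=0$ is generic.

**(F2)** Let $P_0=(\mathbb F;0,\dots,0)$, let $P_1$ be $\mathbb F^m$ with its coordinate axes, and let $P_{j+2}$ be the image of $P_j$ under the inverse Coxeter functor. For example, $P_2$ consists of $m$ lines in general position in $\mathbb F^{m-1}$. Whenever $c_{j+1}$ is defined, the system $P_j\oplus P_{j+1}$ has no self-extensions. It is a sum of $m+1$ nonisomorphic indecomposables, each with endomorphism ring $\mathbb F$.

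All subspaces of $P_j$ have the same dimension $b_j$. If $s_j$ is the ambient dimension and $p_j=(s_j,b_j)$, then $p_{j+1}=p_j-p_{j-1}$ for odd $j$, and $p_{j+1}=mp_j-p_{j-1}$ for even $j\ge2$. By induction,
$$b_j/s_j=c_j,\qquad s_jb_{j+1}-s_{j+1}b_j=1. \tag{4}$$

In the next two lemmas, $G=(\mathbb F_q^B;E_1,\dots,E_m)$ consists of independent uniform $g$-dimensional subspaces. Both lemmas are proved in Section VII. The first is a fixed-field form of the splitting used in [9].

**Lemma 1.** *Suppose that $c_j<\min(\gamma,\delta)<c_{j+1}$. Then a.a.s. the following hold.*

*(i) If $\gamma<1/2$, then $G\cong P_{j+1}^{y'}\oplus P_j^{y}$. If $\gamma>1/2$, then $G\cong(P_j^\perp)^y\oplus(P_{j+1}^\perp)^{y'}$. The multiplicities depend only on $B$ and $g$. If summands are taken in the order written until their total dimension is $h+O(1)$, their sum meets every $E_k$ in dimension $\beta B+O(1)$.*

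*(ii) Every subspace $S\subseteq\mathbb F_q^B$ satisfies*
$$\frac1m\sum_{k}\dim(S\cap E_k)\le\beta B+\lambda(\dim S-h)+O(1). \tag{5}$$
*Here $\lambda$ is a constant in $\{c_j,c_{j+1}\}$ if $\gamma<1/2$, and in $\{1-c_j,1-c_{j+1}\}$ if $\gamma>1/2$.*

Following [9], we call such a $\gamma$ *split*. The split values are dense in $\{\gamma:m\gamma\delta\le1\}$.

**Lemma 2.** *If $\gamma$ is split or $m\gamma\delta>1$, then a.a.s.*
$$\omega(G):=\max_{\dim S=h}\ \min_{k}\ \dim(S\cap E_k)=\beta B+o(B).$$

### B. Example for $K=N=4$

Let $\gamma=1/2$, and let user $n$ demand $F_n$. We ignore $o(B)$ terms here and treat them in Section V.

Each pair $\{i,j\}$ leaves out two users. Set $\epsilon_{ij,k}=1$ if $k$ is the larger of them, and $\epsilon_{ij,k}=0$ if it is the smaller. Suppose that $F_n$ has four coded symbols, $A_n$ and $C_{n,j}$ for $j\ne n$, such that each user $k\neq n$ caches
$$C_{n,k}\qquad\text{and}\qquad A_n+\sum_{j\notin\{n,k\}}\epsilon_{nj,k}\,C_{n,j}. \tag{6}$$
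For fixed $n$, (6) describes three pairwise complementary planes in a four-dimensional space. Any three pairwise complementary subspaces form a direct sum of copies of three lines in a plane. So each file splits into blocks of the form (6).

For one block of each file, the server sends the seven symbols
$$X_0=A_1+A_2+A_3+A_4,\qquad X_{ij}=C_{i,j}+C_{j,i}\quad(i<j).$$
User $k$ obtains $C_{k,j}$ from $X_{kj}$. It then combines $X_0$ with the three pair messages that are not addressed to it:
$$X_0+\sum_{\{i,j\}\not\ni k}\epsilon_{ij,k}X_{ij}=A_k+\sum_{n\ne k}\Big(A_n+\sum_{j\notin\{n,k\}}\epsilon_{nj,k}C_{n,j}\Big).$$
By (6), this yields $A_k$. The blocks of $F_k$ were chosen without looking at the cache of user $k$, so $B/8$ blocks supply the $B/2$ symbols that it lacks. The load is $7/8$.

### C. Achievable Loads

Put
$$\rho=\delta-\beta(\gamma),\qquad u=[1-(m-1)\delta]^+ .$$
Let $\theta_4=1/2$, $\theta_5=3/7$, and $\theta_K=c_\infty$ for $K\ge6$. Define
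$$R_{\rm a}=\delta+\rho,\qquad R_{\rm b}=\delta+\max\Big\{\rho,\ \frac{m\rho-u}{m-1}\Big\},\qquad R_{\rm c}=\delta+\frac{m\rho}2 .$$

**Theorem 1.** *Under 1-LinP with $K\ge4$ users and single-file demands:*

*(a) If $N=2$, then $\Delta^{\rm lin}\le R_{\rm a}$ for every $\gamma$.*

*(b) For every $N$, $\Delta^{\rm lin}\le R_{\rm b}$ when $\gamma\ge1-\theta_K$.*

*(c) For every $N$, $\Delta^{\rm lin}\le R_{\rm c}$ when $1/K\le\gamma\le1/(K-2)$.*

## IV. Converse with 1-LinP Placement

**Theorem 2.** *Under 1-LinP with $K\ge4$ users and single-file demands:*

*(a) If $N\ge2$, then $\Delta^{\rm lin}\ge R_{\rm a}$ for every $\gamma$, and $\Delta\ge R_{\rm a}$ when $m\gamma\delta\le1$.*

*(b) If $N\ge3$, then $\Delta\ge R_{\rm b}$ when $\gamma\ge1-\theta_K$.*

*(c) If $N\ge K-1$, then $\Delta\ge R_{\rm c}$ when $1/K\le\gamma\le1/(K-2)$.*

The two theorems give the exact loads in Table I.

**Table I.** Exact loads for $K\ge4$.

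| Files | Memory ratio | Optimal load | Optimal among |
|---|---|---|---|
| $N=2$ | $m\gamma\delta\le1$ | $R_{\rm a}$ | all deliveries |
| $N=2$ | $m\gamma\delta>1$ | $2\delta-\sqrt{\gamma\delta/m}$ | linear deliveries |
| $N\ge3$ | $[1-\theta_K,\ 1]$ | $R_{\rm b}$ | all deliveries |
| $N\ge K-1$ | $[1/K,\ 1/(K-2)]$ | $R_{\rm c}$ | all deliveries |

For $K=4$, these ranges and (1) cover $[0,1]$. Evaluating (3) gives the following.

**Corollary 1.** *For $K=4$, the load $\Delta$ is the linear interpolation of the values in Table II.*

**Table II.** The four-user tradeoff.

| $\gamma$ | 0 | 1/4 | 1/3 | 3/7 | 1/2 | 4/7 | 2/3 | 3/4 | 1 |
|---|---|---|---|---|---|---|---|---|---|
| $N=2$ | 2 | 5/4 | 10/9 | 6/7 | 3/4 | 4/7 | 4/9 | 1/4 | 0 |
| $N\ge3$ | $\min(N,4)$ | 3/2 | 4/3 | 1 | 7/8 | 4/7 | 4/9 | 1/4 | 0 |

**Corollary 2.** *If $N=2$ and $K\ge5$, or if $N\ge3$ and $K\ge6$, then $\Delta$ has a corner at $\gamma=1-c_j$ for every $j\ge3$.*

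Indeed, $u=0$ near these points, so $\Delta$ is there an affine function minus a positive multiple of $\beta$. For six users the corners include $11/15,\ 8/11,\ 29/40,\ 21/29,\dots$, which converge to $(5+\sqrt5)/10$.

## V. Proof of Achievability in Theorem 1

### A. Two Files

By continuity, assume that Lemma 2 applies. If all users demand the same file, $h+o(B)$ random linear combinations suffice, and $\delta\le R_{\rm a}$.

Otherwise, for each $n\in\{1,2\}$, at most $m$ users do not demand $F_n$. By Lemma 2, there is an $h$-dimensional subspace $S_n$ that meets each of their spaces $E_{k,n}$ in dimension at least $b=\beta B-o(B)$. (If there are fewer than $m$ such users, add independent dummy subspaces.) We choose $S_n$ using only these spaces.

Let $Q_n$ be a uniform subspace of codimension $b$ in $S_n$, and let $v_{n,1},\dots,v_{n,b}$ span a complement of $Q_n$ in $S_n$. The server sends

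- $v^TF_n$ for $v$ in a basis of $Q_n$, for $n=1,2$;
- $v_{1,i}^TF_1+v_{2,i}^TF_2$ for $i\in[b]$.

Suppose that user $k$ demands $F_1$. Then $Q_2+(S_2\cap E_{k,2})$ a.a.s. has codimension $o(B)$ in $S_2$. After $o(B)$ further transmissions, the user knows $F_2$ on all of $S_2$, and so it learns $F_1$ on all of $S_1$. Since $E_{k,1}$ is independent of $S_1$, the space $S_1+E_{k,1}$ a.a.s. has codimension $o(B)$. The server sends the remaining symbols directly. The other users are symmetric. The total length is $2(h-b)+b+o(B)=R_{\rm a}B+o(B)$, which proves (a).

### B. Aligning $K$ Files

A *template* for a system $M$ consists of a vector space $W$, subspaces $V_1,\dots,V_K\subseteq W$, and linear maps $\pi_1,\dots,\pi_K:W\to M_0$ such that
$$\pi_n(V_n)=M_0,\qquad \pi_n(V_k)\subseteq M_k\quad(k\ne n). \tag{7}$$
In the condition for $\pi_n$, the $m$ subspaces of $M$ are labelled by $[K]\setminus\{n\}$ in increasing order. The *cost* of the template is $\dim W$.

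For each user $n$, let $G_n=(\mathbb F_q^B;\ E_{k,d_n},\ k\ne n)$. Suppose that $\iota_n$ embeds $M$ as a direct summand of $G_n$. The server sends
$$X(w)=\sum_{n=1}^K(\iota_n\pi_nw)^TF_{d_n} \tag{8}$$
for $w$ in a basis of $W$. For $w\in V_k$, user $k$ caches every term with $n\ne k$. It therefore learns $F_{d_k}$ on $\iota_k(M_0)$. This does not require the demands to be distinct.

**Lemma 3.** *Let $M$ be a generic system with $\dim M_0=a$, all of whose subspaces have codimension $r$. Let $2\le t\le m$, and suppose that $x=r/\binom{m-1}{t-1}$ is an integer. For each $(t-1)$-subset $A\subseteq[m]$, put $J_A=\bigcap_{l\in A}M_l$. Suppose that, for every $k$, the spaces $J_A$ with $k\notin A$ are linearly independent and have dimension at least $x$. Then, for some $L\ge1$, the system $M^L$ has a template over $\mathbb F_q$ of cost $L(a+mr/t)$.*

*Proof.* We first work over $\overline{\mathbb F}_q$.

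*Step 1: a normal form for $M$.* We claim that there are $x$-dimensional subspaces $U_A\subseteq J_A$ with
$$M_0=M_k\oplus\bigoplus_{A\not\ni k}U_A\qquad\text{for every }k. \tag{9}$$
Fix $k$, and choose the $U_A$ with $k\notin A$ arbitrarily. Their sum has dimension $r$, so its complements form a nonempty open subset of the Grassmannian. Since $M$ is generic, so do the subspaces that can replace $M_k$ without changing the isomorphism type of $M$. Choose a subspace in both sets, and carry the $U_A$ back to $M$ by an isomorphism. This gives (9) for the chosen $k$. For each $k$, (9) is an open condition on the irreducible variety of all choices $(U_A)$, so the claim follows.

The $U_A$ are linearly independent. Indeed, reducing a relation modulo $M_k$ shows that its terms with $k\notin A$ vanish, and every $A$ omits some $k$. Let $U_0$ be a complement of their sum. Its dimension is $z=a-\binom m{t-1}x$. By (9), there are linear maps $\psi_{A,k}:U_0\to U_A$ such that
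$$M_k=\Big\{v+\sum_{A\not\ni k}\psi_{A,k}v:\ v\in U_0\Big\}\oplus\bigoplus_{A\ni k}U_A . \tag{10}$$

*Step 2: a family of candidates.* Let $T$ range over the $t$-subsets of $[K]$. Put $W=W_0\oplus\bigoplus_TW_T$, with $\dim W_0=z$ and $\dim W_T=x$. Then
$$\dim W=a+\binom mt x=a+\frac{mr}t .$$
For any linear maps $\phi_{T,k}:W_0\to W_T$, where $k\notin T$, set
$$V_k=\Big\{v+\sum_{T\not\ni k}\phi_{T,k}v:\ v\in W_0\Big\}\oplus\bigoplus_{T\ni k}W_T .$$
Let $\pi_n$ be the coordinate projection onto $W^{(n)}=W_0\oplus\bigoplus_{T\ni n}W_T$. Then $\pi_n(V_n)=W^{(n)}$, and for $k\ne n$,
$$\pi_n(V_k)=\Big\{v+\sum_{T\ni n,\ T\not\ni k}\phi_{T,k}v:\ v\in W_0\Big\}\oplus\bigoplus_{T\ni n,k}W_T . \tag{11}$$

*Step 3: one choice for all files.* Fix $n$, and match $T\ni n$ with $A=T\setminus\{n\}$. Comparing (10) and (11) shows that the system $(W^{(n)};\pi_n(V_k),k\ne n)$ is isomorphic to $M$ for some choice of $\phi$. The spaces (11) have constant dimension and depend algebraically on $\phi$. Since $M$ is generic, the choices that work for $n$ form a nonempty open subset of an affine space. These $K$ open sets have a common point. At that point, composing each $\pi_n$ with an isomorphism to $M$ gives (7).

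Finally, all the maps involved are defined over some finite field $\mathbb F_{q^L}$. Viewed over $\mathbb F_q$, the system $M\otimes\mathbb F_{q^L}$ is $M^L$, and the template has cost $L\dim W$. ∎

When $W_0=0$, (8) is the multicast delivery of [2]. The summand $W_0$ plays the role of $X_0$ in the example.

### C. Proof of Parts (b) and (c)

The systems $P_j^{m-1}$ and their duals are generic by (F1) and (F2). We apply Lemma 3 to $m-1$ copies of each of the following systems.

*Case $P_1$ or $P_2$, with $t=2$.* Any $m-1$ of the subspaces are independent, and each has dimension at least $r/(m-1)$. The cost is $a+mr/2$.

*Case $P_1^\perp$, with $t=m$.* Any $m-1$ of the subspaces meet in dimension $r$. The cost is $a+r$. The same cost holds for $P_0^\perp$, which has $r=0$ and is served by a plain sum of $K$ symbols.

*Case $P_j^\perp$ with $j\ge2$ and $c_j\le\theta_K$, with $t=m-1$.* Here $r/a=c_j\ge1/(m-1)$, so by genericity any $m-1$ of the subspaces meet in zero. Fix $k$, and consider a relation $\sum_{l\ne k}v_l=0$ with $v_l\in J_{[m]\setminus\{k,l\}}$. All terms other than $v_l$ lie in $M_l$, so $v_l$ does too. Hence $v_l\in\bigcap_{i\neq k}M_i=0$, which proves independence.

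Also, $\dim J_A\ge a-(m-2)r$. This is at least $x=r/(m-1)$ provided that
$$c_j\le c^*:=\frac{m-1}{m^2-3m+3}.$$
So we check that $\theta_K\le c^*$. For $m=3$ we have $c^*=2/3$. For $m=4$ we have $c^*=3/7=c_6$. For $m\ge5$, the inequality $mc^*(1-c^*)\ge1$ reduces to $m^3-7m^2+14m-9\ge0$, which holds, and so $c_\infty\le c^*$. The cost is $a+mr/(m-1)$.

By continuity, assume that $\gamma$ is split, with index $j$, and lies in the interior of the stated range. In each $G_n$, select summands as in Lemma 1(i). The same list of summands is selected for every $n$. Their sum $S_n$ has dimension $\delta B+O(1)$, and it meets each of the $m$ cache spaces in a subspace of codimension $\rho B+O(1)$ in $S_n$.

Group the summands into the fixed-size blocks that the templates require, discard the $O(1)$ leftover summands, and apply (8) to each block. The space $S_n$ depends only on $G_n$, so it is independent of $E_{n,d_n}$. Therefore $o(B)$ further symbols complete the decoding. It remains to add up the costs.

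In part (c), either $j=1$, or $j=0$ and $m\gamma>\delta$. In both cases only $P_1$ and $P_2$ can be selected. The load is $\delta+m\rho/2=R_{\rm c}$.

In part (b), we have $c_{j+1}\le\theta_K$. Let $\rho_1B+O(1)$ be the part of the codimension that comes from copies of $P_1^\perp$. The load is
$$\delta+\rho_1+\frac m{m-1}(\rho-\rho_1)=\delta+\frac{m\rho-\rho_1}{m-1}.$$
If $j=0$, then $\rho_1=\rho$. If $j\ge2$, then $\rho_1=0=u$. If $j=1$, solving $(B,h)=y(m,1)+y'(m-1,1)$ gives $y=uB+O(1)$ copies of $P_1^\perp$. They are selected first, so $\rho_1$ equals $\rho$ or $u$. In every case the load is at most $R_{\rm b}$. ∎

## VI. Proof of Converse in Theorem 2

### A. Two Entropy Inequalities

The first is a known finite-field Brascamp–Lieb inequality (compare [13]). We include a proof by the doubling method, which Lau and Nair [14] use for finite abelian groups.

**Lemma 4.** *Let $F$ be uniform on $\mathbb F_q^B$, and let $\mathbf E_k$ be fixed matrices with column spaces $E_k$. Suppose that $\sum_k\dim(S\cap E_k)\le\mu\dim S+C$ for all subspaces $S$. Then every discrete random variable $Y$ satisfies*
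$$\sum_kI(Y;\mathbf E_k^TF)\le\mu I(Y;F)+C .$$

*Proof.* For a random vector $U$ in $\mathbb F_q^B$, put
$$\varphi(U)=\sum_k\big(\dim E_k-H(\mathbf E_k^TU)\big)-\mu\big(B-H(U)\big).$$
It suffices to prove $\varphi\le C$, and then average over the laws of $F$ given $Y$.

Among the maximizers of $\varphi$, choose $U$ with the least entropy. Let $U'$ be an independent copy, let $\alpha\in\mathbb F_q^*$, and put $V=U+\alpha U'$. Then
$$H(V)+H(U|V)=2H(U),\qquad H(\mathbf E_k^TV)+H(\mathbf E_k^TU|V)\le2H(\mathbf E_k^TU).$$
Thus $\varphi(V)+\mathbb E_v\,\varphi(U|V=v)\ge2\varphi(U)$, so every conditional law of $U$ given $V$ is a maximizer. Minimality gives $H(U|V)\ge H(U)$, so $U$ and $V$ are independent.

Hence $x+\alpha U'$ has the same law for all $x$ in the support of $U$. The law of $U$ is therefore invariant under translation by every scalar multiple of a difference of two support points. So $U$ is uniform on a coset of a subspace, say $S^\perp$. Then $\varphi(U)=\sum_k\dim(S\cap E_k)-\mu\dim S\le C$. ∎

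Now fix the placement and the demands. Put $Y_n=(X,F_{n+1},\dots,F_N)$ and
$$a_n=I(Y_n;F_n)=I(X;F_n\mid F_{n+1},\dots,F_N).$$
By the chain rule, $\sum_na_n\le H(X)\le RB$.

**Lemma 5.** *Every user $k$ satisfies*
$$h-o(B)\le a_{d_k}+\sum_{n<d_k}I(Y_n;Z_{k,n}). \tag{12}$$

*Proof.* Write $d=d_k$. By Fano's inequality and the independence of the files,
$$\begin{aligned}h-o(B)&\le I(X;F_d\mid Z_k,F_{>d})\le I(X;F_d,Z_k\mid F_{>d})\\&=a_d+\sum_{n<d}I(X;Z_{k,n}\mid Z_{k,n+1},\dots,Z_{k,d-1},F_{\ge d}).\end{aligned}$$
In the $n$th term, both $X$ and the conditioning variables are functions of $Y_n$. That term is therefore at most $I(Y_n;Z_{k,n})$. ∎

### B. Arbitrary Delivery

By continuity, assume that $\gamma$ is split, with index $j$. In each case below, user 1 is the only user who demands $F_1$. By (12), $a_1\ge h-o(B)$. By (5) and Lemma 4,
$$D:=\sum_{k=2}^K\big(h-I(Y_1;Z_{k,1})\big)\ge m\rho B-m\lambda(a_1-h)-O(1). \tag{13}$$
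We choose the other demands so that, for suitable constants $t$ and $w$,
$$D\le t\sum_{n\ge2}a_n+wB+o(B). \tag{14}$$
Together, (13) and (14) give
$$RB\ge h+\frac{m\rho-w}tB+\Big(1-\frac{m\lambda}t\Big)(a_1-h)-o(B).$$
Consequently,
$$\Delta\ge\delta+\frac{m\rho-w}t\qquad\text{whenever }\lambda\le t/m. \tag{15}$$

*Part (a).* Let users $2,\dots,K$ demand $F_2$. Summing (12) over them gives (14) with $(t,w)=(m,0)$. Since $\lambda\le1$, we obtain $\Delta\ge R_{\rm a}$.

*Part (b).* If $j=0$, then $\rho\le\delta\le u$, so $R_{\rm b}=R_{\rm a}$ and part (a) applies. Suppose that $j\ge1$, so that $\lambda\le(m-1)/m$. Let user 2 demand $F_2$, and let users $3,\dots,K$ demand $F_3$.

The $m-1$ spaces $E_{k,2}$ with $k\ge3$ a.a.s. meet in dimension $uB+o(B)$. Codimension in a subspace $S$ is subadditive under intersection, so
$$\sum_{k\ge3}\dim(S\cap E_{k,2})\le(m-2)\dim S+uB+o(B)$$
for every $S$. Summing (12) and applying Lemma 4, we get
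$$D\le a_2+(m-1)a_3+(m-2)a_2+uB+o(B).$$
This gives (14) with $(t,w)=(m-1,u)$. Now (15) and part (a) yield the two terms of $R_{\rm b}$.

*Part (c).* Here $\gamma<1/(m-1)$ and $\lambda\le1/(m-1)\le2/m$. Let $d_k=\min(k,m)$. For $2\le n\le m-1$, there are at most $m-1$ spaces $E_{k,n}$ with $k>n$, and they are a.a.s. linearly independent. Lemma 4 gives $\sum_{k>n}I(Y_n;Z_{k,n})\le a_n$. Summing (12) then yields
$$D\le2\sum_{n=2}^{m-1}a_n+2a_m+o(B).$$
This gives (14) with $(t,w)=(2,0)$, so $\Delta\ge R_{\rm c}$.

### C. Linear Delivery

It remains to prove $\Delta^{\rm lin}\ge R_{\rm a}$ when $m\gamma\delta>1$. Use the demands of part (a). For linear $X$, the variable $Y_1$ is equivalent to $F_2,\dots,F_N$ together with $(v^TF_1)_{v\in S}$, for some subspace $S$. Thus $a_1=\dim S$ and $I(Y_1;Z_{k,1})=\dim(S\cap E_{k,1})$.

Apply Lemma 2 to an $h$-dimensional subspace that contains $S$ or is contained in it. Some $k\ge2$ then satisfies
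$$\dim(S\cap E_{k,1})\le\beta B+[a_1-h]^++o(B).$$
Since $a_1\ge h-o(B)$, inequality (12) for this user gives $a_1+a_2\ge2h-\beta B-o(B)$, as required. ∎

## VII. Proofs of the Preliminary Results

### A. Proof of Lemma 1

Suppose first that $\gamma<1/2$. The argument uses only that $g=\gamma B+O(1)$. By (4), $(B,g)=yp_j+y'p_{j+1}$ for integers $y,y'$, and both tend to infinity. Put $M=P_j^y\oplus P_{j+1}^{y'}$ and $\kappa=\prod_{i\ge1}(1-q^{-i})$.

By (F1) and (F2), $\dim\mathrm{End}(M)=B^2+mg^2-mgB$. The quotient of $\mathrm{End}(M)$ by its radical is a product of $m+1$ matrix algebras over $\mathbb F_q$, of growing sizes. Hence
$$|\mathrm{Aut}(M)|\sim\kappa^{m+1}q^{B^2+mg^2-mgB},\qquad |GL_B\times GL_g^m|\sim\kappa^{m+1}q^{B^2+mg^2}.$$
By the orbit-stabilizer theorem, a fraction $1-o(1)$ of the $q^{mgB}$ tuples of matrices define a system isomorphic to $M$. This proves the decomposition.

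Let $S$ have dimension $s$, and put $\sigma=\frac1m\sum_k\dim(S\cap E_k)$. Consider the subrepresentation $G'=(S;S\cap E_1,\dots,S\cap E_m)$. By (F1) and (F2), both $\mathrm{Ext}(G',P_j)$ and $\mathrm{Ext}(P_{j+1},G/G')$ vanish. Therefore
$$\begin{aligned}0&\le\langle G',P_j\rangle=s_j\big[s-m(1-c_j)\sigma\big],\\ 0&\le\langle P_{j+1},G/G'\rangle=s_{j+1}\big[(1-mc_{j+1})(B-s)+mc_{j+1}(g-\sigma)\big].\end{aligned}$$
By (2), these say that
$$\sigma\le\min\{c_{j+1}s,\ g-c_j(B-s)\}. \tag{16}$$
Summands taken in the stated order attain equality in (16), and their sum meets all the $E_k$ in the same dimension. At $s=h$ the right side is $\beta B+O(1)$, which proves (i). Keeping the affine function that attains the minimum at $s=h$ proves (ii).

For $\gamma>1/2$, apply this argument to $G^\perp$ and use
$$\dim(S\cap E_k)=\dim(S^\perp\cap E_k^\perp)+\dim S-h. \tag{17}$$
The annihilator of a sum of summands taken in the stated order is again such a sum, so both parts follow. ∎

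### B. Proof of Lemma 2

For split $\gamma$, the claim follows from Lemma 1. Suppose that $m\gamma\delta>1$, so that $m\ge5$. By (17), $\omega$ is unchanged under duality, so we may assume $h\le g$.

The threshold comes from a dimension count, as in Reineke's work on dimension expanders over algebraically closed fields [15] and its finite-field sequel [16]. To attain it over a fixed field, we use the second moment method.

We use two counting facts. An $n$-dimensional space has $\Theta(q^{e(n-e)})$ subspaces of dimension $e$. A uniform subspace of codimension $h$ contains a given $f$-dimensional subspace with probability at most $q^{-fh}$, and with probability $\Theta(q^{-fh})$ if its own dimension is at least $f$.

*First moment.* Let $\Xi$ count the tuples $(S,T_1,\dots,T_m)$ with $\dim S=h$, $\dim T_k=b$ and $T_k\subseteq S\cap E_k$. Then
$$\mathbb E\,\Xi=\Theta\big(q^{gh+mb(h-b)-mbh}\big)=\Theta\big(q^{gh-mb^2}\big).$$
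Hence $\omega\le\sqrt{gh/m}+2$ a.a.s. From now on, let $b=\lfloor\sqrt{gh/m}\rfloor$ and $c=b/h$.

*Planting.* Choose a tuple $(S,T_1,\dots,T_m)$ with $T_k\subseteq S$ uniformly, and then choose each $E_k$ uniformly subject to $E_k\supseteq T_k$. Write $\mathbb E^*$ for expectation in this experiment. It weights the original law of $G$ in proportion to $\Xi$, so
$$\Pr(\Xi>0)=\mathbb E\,\Xi\cdot\mathbb E^*[1/\Xi]. \tag{18}$$

Consider tuples $(U,U_1,\dots,U_m)$ with $U\subseteq S$ and $U_k\subseteq U\cap T_k$, of dimensions $e,f_1,\dots,f_m$. Their expected number is $O(q^\Psi)$, where
$$\Psi=e(h-e)+\sum_kf_k(e-f_k-h+b).$$
Let $f$ be the mean of the $f_k$. If $c\le1/2$, let $\mathcal A$ be the sure event. If $c>1/2$, let $\mathcal A$ be the event that every such tuple has $f\le ce$.

We claim that $\mathcal A$ holds a.a.s. Suppose that $c>1/2$. Since $c\to\sqrt{\gamma/(m\delta)}<\gamma$, for large $B$ we have
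$$mc(1-c)\ge m\gamma\delta>1. \tag{19}$$
By concavity, $\Psi\le e(h-e)+mf(e-f-h+b)$. This expression decreases in $f$ for $f\ge ce$, and at $f=ce$ it equals $(1-mc(1-c))\,e(h-e)$. A tuple with $f>ce$ has $0<e<h$, so its exponent is $-\Omega(B)$. A union bound over the $O(B^{m+1})$ choices of dimensions proves the claim.

*Second moment.* Classify each tuple $(S',T_1',\dots,T_m')$ counted by $\Xi$ according to $U=S\cap S'$ and $U_k=T_k\cap T_k'$. Given these intersections, there are $O(q^{(h-e)g})$ choices of $S'$ and $O(q^{(b-f_k)(h-b)})$ choices of $T_k'$. Given $T_k\subseteq E_k$, the probability that $T_k'\subseteq E_k$ is at most $q^{-(b-f_k)h}$. So each choice of dimensions contributes $O(q^{gh-mb^2-\Phi})$ to $\mathbb E^*[\Xi\,1_{\mathcal A}]$, where
$$\begin{aligned}\Phi&=e(e+g-h)+\sum_kf_k(f_k+h-2b-e)\\&\ge e(e+g-h)+mf(f+h-2b-e).\end{aligned} \tag{20}$$
We show that $\Phi\ge0$ for all dimensions that can occur on $\mathcal A$.

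*Case $c\le1/2$.* If $e\le h-2b$, both terms of the lower bound in (20) are nonnegative. If $h-2b\le e\le h$, minimizing over $f$ gives
$$\Phi\ge e(e+g-h)-\frac m4(e+2b-h)^2 .$$
The right side is concave in $e$. It is nonnegative at $e=h-2b$, and it equals $gh-mb^2\ge0$ at $e=h$. So it is nonnegative throughout.

*Case $c>1/2$.* On $\mathcal A$ we have $f\le ce$. In this range, the derivative in $f$ of the lower bound in (20) is at most $m(2c-1)(e-h)\le0$. So it suffices to take $f=ce$. The bound then has the form $e\,\ell(e)$, where $\ell$ is affine with slope $1-mc(1-c)$, which is negative by (19). Since $h\,\ell(h)=gh-mb^2\ge0$, we have $\ell(e)\ge0$ for all $e\le h$.

It follows that $\mathbb E^*[\Xi\,1_{\mathcal A}]=O(B^{m+1})\,\mathbb E\,\Xi$. By Markov's inequality, $\Xi=O(B^{m+1})\,\mathbb E\,\Xi$ with planted probability at least $1/2$. Then (18) gives $\Pr(\omega\ge b)=\Omega(B^{-m-1})$.

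*Concentration.* Regard $\omega$ as a function of the $mg$ independent columns of the placement matrices. Changing one column changes $\omega$ by at most one. The bounded differences inequality [17] gives
$$\Pr(|\omega-\mathbb E\omega|\ge s)\le2\exp\big(-2s^2/(mg)\big).$$
The bound on $\Pr(\omega\ge b)$ therefore forces $\mathbb E\omega\ge b-O(\sqrt{B\log B})$. A second application gives $\omega\ge b-o(B)$ a.a.s. ∎

## VIII. Conclusion

For single-file demands, the 1-LinP tradeoff is now known completely for four users, and for five users with two files. For two files and more users, it is known completely under linear delivery. With at least six users and at least two files, it has infinitely many corner points.

Two questions remain open. The first is whether nonlinear delivery can beat $2(1-\gamma)-\sqrt{\gamma(1-\gamma)/(K-1)}$ for two files when $(K-1)\gamma(1-\gamma)>1$. The second is the load for $N\ge3$ and $K\ge5$ outside the ranges of (1) and Table I, which for large $K$ leave out most memory ratios.

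## References

[1] Y. Ma and D. Tuninetti, "On coded caching systems with decentralized linear coding placement," arXiv preprint, Apr. 2026.

[2] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, vol. 60, no. 5, 2014.

[3] M. A. Maddah-Ali and U. Niesen, "Decentralized coded caching attains order-optimal memory-rate tradeoff," *IEEE/ACM Trans. Netw.*, vol. 23, no. 4, 2015.

[4] Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, "The exact rate-memory tradeoff for caching with uncoded prefetching," *IEEE Trans. Inf. Theory*, vol. 64, no. 2, 2018.

[5] Y.-P. Wei and S. Ulukus, "Novel decentralized coded caching through coded prefetching," in *Proc. IEEE ITW*, 2017.

[6] H. Reisizadeh, M. A. Maddah-Ali, and S. Mohajer, "Erasure coding for decentralized coded caching," in *Proc. IEEE ISIT*, 2018.

[7] Y. Yao and S. A. Jafar, "The capacity of 3 user linear computation broadcast," *IEEE Trans. Inf. Theory*, vol. 70, no. 6, 2024.

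[8] Y. Yao and S. A. Jafar, "On the generic capacity of K-user symmetric linear computation broadcast," arXiv:2209.07602.

[9] H. Sun, "Capacity of generic symmetric distributed linear computation: The geometry of relations," arXiv:2611.09636.

[10] I. N. Bernstein, I. M. Gelfand, and V. A. Ponomarev, "Coxeter functors and Gabriel's theorem," *Russian Math. Surveys*, vol. 28, no. 2, 1973.

[11] I. Assem, D. Simson, and A. Skowroński, *Elements of the Representation Theory of Associative Algebras*, vol. 1, Cambridge Univ. Press, 2006, Ch. VII–VIII.

[12] W. Crawley-Boevey, *Lectures on Representations of Quivers*, lecture notes, Oxford, 1992.

[13] M. Christ, "The optimal constants in Hölder–Brascamp–Lieb inequalities for discrete Abelian groups," arXiv preprint, 2013.

[14] C. W. Lau and C. Nair, "An extension of the unified Brascamp–Lieb and the entropy power inequality to finite Abelian groups," preprint.

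[15] M. Reineke, "Dimension expanders via quiver representations," arXiv:2202.07334.

[16] U. Jezernik and M. Reineke, "Optimality of finite field dimension expanders," arXiv:2610.32394.

[17] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, Cambridge Univ. Press, 1989.
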